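# Replacing $\ell_p$ regularization by a list of weighted $\ell_1$ problems under Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zeng and Wang showed that a stationary point of $\ell_p$ regularized least squares solves a weighted $\ell_1$ problem whose weights depend on that point. We determine how far this equivalence can be made global for an $m\times n$ Gaussian matrix. We ask for the shortest list of weight vectors such that every sign pattern with $K$ nonzeros is recovered, as a unique solution, by some member of the list. The list may depend arbitrarily on the matrix, but not on the observations. Suppose that $n/K\to\infty$, $K\ge(\log n)^{19}$ and $K\log\log(n/K)\ll m\ll K\log(n/K)$. We prove that, with high probability, the shortest list has size
$$\exp\big(K\log(n/K)-(\tfrac12+o(1))\,m\big).$$
For small $p$, and with a number of measurements that suffices for $\ell_p$ recovery, the list must therefore have nearly the same exponent as the list of all supports. The lower bound also applies to the information that a Laplace prior must carry about the signal in order to recover it.

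## 1. Introduction

Nonconvex regularization can recover a sparse signal from fewer measurements than $\ell_1$ regularization. Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $\lambda>0$ and $p\in(0,1)$, consider
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-y\|^2+\lambda\sum_{i=1}^n|x_i|^p. \tag{P}$$
Chartrand and Staneva [4] proved that $O(K+pK\log(n/K))$ Gaussian measurements suffice for $\ell_p$ minimization to recover all $K$-sparse vectors. For $\ell_1$ minimization, every matrix needs order $K\log(n/K)$ rows [8].

Reweighted $\ell_1$ methods [3, 13] approach (P) through convex problems of the form
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-y\|^2+\lambda\sum_{i=1}^n w_i|x_i|,\qquad w\in\mathbb R^n_{++}. \tag{W}$$
Wang, Zeng and Wang [17] proved that the signs of the iterates eventually become constant, after which only a smooth problem remains. They also showed that every stationary point $x^*$ of (P) solves (W), with $w_i=p|x_i^*|^{p-1}$ on the support and sufficiently large weights elsewhere. Thus $x^*$ is a maximum a posteriori estimate for independent Laplace priors with unequal scales. Convergence rates and saddle point avoidance were studied later in [18, 1].

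These weights already reveal the support of $x^*$. Could less informative weights do the same job? If a short list of weight vectors, prepared from $A$ alone, produced all the relevant signs, then the combinatorial part of (P) could be replaced by a few independent convex problems.

For equal weights and Gaussian matrices, Donoho and Tanner [6] located the threshold for recovering most sparse signals at $m\sim2K\log(n/K)$ in the highly undersampled regime. Khajehnejad et al. [12], Misra and Parrilo [14] and Flinth [7] analyzed unequal weights, chosen independently of the matrix. Zhang et al. [20] and Kelner et al. [11] proved lower bounds that allow the penalty to depend on the design, but for specially constructed designs. Our question needs a different estimate: a count, on the exponential scale, of the patterns recovered by an *arbitrary* weight vector chosen after the Gaussian matrix is known.

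### 1.1. Key contributions

Let $A$ be Gaussian, and suppose that $n/K\to\infty$, $K\ge(\log n)^{19}$ and $m\ge16K$. The following statements hold with high probability. Recovery always requires a unique solution.

- If $m/(2K\log(n/K))\to\alpha<\infty$, the shortest list recovering half of the patterns with $K$ nonzeros has size $(n/K)^{((1-\alpha)_++o(1))K}$. This extends the Donoho–Tanner threshold $\alpha=1$ to a tradeoff between measurements and weight vectors.
- If $K\log\log(n/K)\ll m\ll K\log(n/K)$, the shortest list recovering all these patterns has size $(n/K)^Ke^{-(1/2+o(1))m}$. The constant $1/2$ is exact.
- With the number of measurements given by [4], a list reproducing the signs of the global minimizers of (P), for noiseless data and small $\lambda$, needs at least $(n/K)^{(1-O(p)-o(1))K}$ members.

The lower bounds place no restriction on the range of the weights or on the time spent computing them. They do not bound the number of iterations of a method that adapts its weights to $y$. For such methods we obtain an information bound in §3.1.

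### 1.2. Notation

The entries of $A$ are independent $\mathcal N(0,1)$ variables. Its columns are $a_1,\dots,a_n$, and $A_I$ is the submatrix with columns in $I$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\gamma$ for the standard Gaussian measure on $\mathbb R^m$. The letter $C$ denotes absolute constants. Put
$$L=\log(n/K),\qquad E=\sqrt{mK}+K\log L+(\log n)^{19}.$$
The exponent 19 has not been optimized.

A *pattern* is a vector $s\in\{-1,0,1\}^n$ whose support $I=I(s)$ has $K$ elements. The number of patterns lies between $e^{KL}$ and $e^{KL+2K}$. We identify $s$ with the set $S=\{s_ia_i:i\in I\}$, a subset of the $2n$ *signed columns* $\pm a_i$. A pattern is *regular* if $\|A_I\|\le\sqrt m+3\sqrt K$.

We use three standard facts. For any positive function $q$ on the signed columns,
$$\sum_S\prod_{a\in S}q(a)\le\Big(\frac eK\sum_aq(a)\Big)^K. \tag{1.1}$$
For a random variable $X$,
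$$\mathbb EX=0\ \text{ and }\ X\le t\quad\Longrightarrow\quad\mathbb P(X\ge-1)\ge1/(t+1). \tag{1.2}$$
Finally, by [5], each of the events
$$\|A_I\|>\sqrt m+\sqrt K+t,\qquad\sigma_{\min}(A_I)<\sqrt m-\sqrt K-t \tag{1.3}$$
has probability at most $e^{-t^2/2}$ for fixed $I$.

## 2. Lists of weighted $\ell_1$ problems

We say that $w\in\mathbb R^n_{++}$ *recovers* $s$ if $s$ is the unique minimizer of $\sum_iw_i|x_i|$ subject to $Ax=As$. A *certificate* for $s$ is a vector $v\in\mathbb R^m$ with
$$\langle v,a_i\rangle=w_is_i\quad(i\in I),\qquad|\langle v,a_j\rangle|<w_j\quad(j\notin I). \tag{2.1}$$
For $m\ge K$, every $A_I$ has full column rank almost surely, and we assume this throughout.

**Lemma 2.1.** *The following are equivalent:*

1. *$w$ recovers $s$;*
2. *$s$ has a certificate;*
3. *for some $y$ and $\lambda>0$, problem (W) has a unique solution, and its sign is $s$.*

*If some certificate lies in the range of $A_I$, then (3) holds for $y=A\bar x$ and all sufficiently small $\lambda$, whenever $\operatorname{sign}(\bar x)=s$.*

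*Proof.* A solution of basis pursuit or of the Lasso is unique if and only if its support columns are independent and its sign satisfies (2.1), with unit weights, for some $v$ [10, 19]. Apply this to the columns $a_i/w_i$. A certificate makes $s$ optimal for the constrained problem, and also for (W) with $y=As+\lambda v$. This proves the equivalences. If $v=A_Iu$, then $x_I=\bar x_I-\lambda u$, $x_{I^c}=0$ has residual $A\bar x-Ax=\lambda v$, and has sign $s$ for small $\lambda$. It is therefore the unique solution. ∎

In the last case we say that $w$ *strongly recovers* $s$. Let $N$ be the least size of a list of weight vectors such that every pattern is recovered by some member. Define $N_{1/2}$ in the same way, requiring only half of the patterns.

**Theorem 2.2 (Size of the shortest list).** *Let $n\ge16K$ and $m\ge16K$. With probability at least $1-Ce^{-K}$, the following hold.*

*(i) All but a fraction $e^{-K}$ of the patterns are regular, and every $w\in\mathbb R^n_{++}$ recovers at most $\exp(m/2+CE)$ regular patterns.*

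*(ii) $\ \big|\log N_{1/2}-(KL-m/2)_+\big|\le CE$.*

*(iii) $\ KL-m/2-CE\le\log N\le KL-m/2+C\big(E+m^2/(KL)\big)$.*

*The upper bounds in (ii) and (iii) hold even if strong recovery is required.*

Uniqueness is essential in (i). For generic $v$, the weights $w_i=|\langle v,a_i\rangle|$ make $\binom nK$ patterns optimal, one on each support. Perturbations of these weights can break the ties at many different scales, and the proof must control all of them.

We prove (i) in §§2.1–2.3, and the remaining statements in §2.4. The counting bound in (i) is trivial if $L$ is bounded or $m>2KL$. Until §2.4, we therefore assume that $L$ exceeds a large absolute constant and that $m\le2KL$. We use only the following property of $A$.

**Assumption 2.3.** *For every $R\ge1$, every intersection $Z$ of $R$ closed halfspaces with $\gamma(Z)\le e^{-L}$ contains at most $RKL^3$ signed columns.*

**Lemma 2.4.** *Assumption 2.3 holds with probability at least $1-2e^{-m}$.*

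*Proof.* Let $\nu(Z)=\#\{i:a_i\in Z\}$. Suppose that a class of sets induces at most $\Gamma$ subsets on any $2n$ points, and put $H=\log(4\Gamma/\delta)$. The relative Vapnik–Chervonenkis inequality [2, Theorem 5.1] says that, with probability at least $1-\delta$, every set in the class satisfies $\nu(Z)-n\gamma(Z)\le2\sqrt{\nu(Z)H}$. Hence $\nu(Z)\le2n\gamma(Z)+4H$.

For intersections of $R$ halfspaces, $\Gamma\le(2en/(m+1))^{R(m+1)}$. Taking $\delta=e^{-Rm}$ gives $H\le5RmL$. Thus $\gamma(Z)\le e^{-L}$ implies $\nu(Z)+\nu(-Z)\le84RKL^2\le RKL^3$. Sum the failure probabilities over $R$. ∎

### 2.1. Stable families

The *radius* of a finite family of points is the radius of the smallest ball containing it. Repetitions are allowed. A family of radius $r>0$ is *stable* if every subfamily containing at least a fraction $e^{-7L}$ of its members has radius greater than $(1-L^{-4})r$.

**Lemma 2.5.** *Let $L^{-6}\le\varepsilon<1$ and $\Delta>0$. A family of radius at most $\Delta$ has a subfamily, containing at least a fraction $2e^{-L^6}$ of its members, that either has radius at most $\varepsilon\Delta$ or is stable with radius greater than $\varepsilon\Delta$.*

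*Proof.* While neither alternative holds, pass to a subfamily witnessing instability. There are at most $6L^4\log L+1$ steps, and each retains a fraction at least $e^{-7L}$. ∎

A stable family behaves like a large orthogonal system. The next lemma shows that few columns can have small inner products with all its centered members. It is the source of the constant $1/2$.

**Lemma 2.6.** *Suppose Assumption 2.3 holds. Let $\Pi$ be an orthogonal projector, and let $(g_j)$ be a finite family in $\mathbb R^m$ with mean $\bar g$. Suppose $(\Pi g_j)$ is stable with radius $r$. Then the nonnegative function*
$$\tau(a)=r^{-1}\max_j\langle g_j-\bar g,a\rangle$$
*satisfies*
$$\#\{\text{signed columns }a:\tau(a)\le t\}\le KL^6e^{(t+6)^2/2}\qquad(0\le t\le2\sqrt L). \tag{2.2}$$

*Proof.* Scale so that $r=1$, and put $\rho=L^{-2}$. Let $u_j=\Pi g_j-o$, where $o$ is the center of the smallest ball. Then $\|u_j\|\le1$, and $u_j$ lies in the range of $\Pi$.

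By stability, less than a fraction $e^{-7L}$ of the indices have $\|u_j\|\le1-\rho^2$. For fixed $z$ with $\|z\|\le1$, the same is true of the indices with $\langle z,u_j\rangle\ge2\rho$, because these satisfy $\|u_j-2\rho z\|^2\le1-4\rho^2$.

Draw $R=\lceil L^2e^{(t+6)^2/2}\rceil\le e^{3L}$ indices independently and uniformly, and relabel them $1,\dots,R$. Call the sample *good* if $\|u_i\|>1-\rho^2$ and $\langle u_i,u_j\rangle<2\rho$ for all $i\ne j$. This fails with probability at most $2e^{-L}$. Let $g^*$ be the sample mean, and define
$$Z=\{a:\langle g_i-g^*,a\rangle\le t+1,\ i=1,\dots,R\}.$$

We claim that $\gamma(Z)\le e^{-L}$ for a good sample. Let $a$ be standard Gaussian, and condition on $a-\Pi a$. Then
$$\langle g_i-g^*,a\rangle=\alpha_i+X_i-\bar X,\qquad X_i=\langle u_i,a\rangle,$$
where the $\alpha_i$ are constants with sum zero and $\bar X$ is the mean of the $X_i$. Since $\operatorname{Var}\bar X\le1/R+2\rho\le3\rho$, we have $\mathbb P(\bar X>1)\le e^{-2L}$. It remains to bound the probability that $\alpha_i+X_i\le t+2$ for all $i$.

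If some $\alpha_i\ge5\sqrt L$, this probability is at most $e^{-2L}$. Otherwise (1.2) gives $R'\ge R/(6\sqrt L)$ indices with $\alpha_i\ge-1$, and we need $X_i\le t+3$ for each of them. These variables have pairwise correlations at most $3\rho$.

Slepian's inequality [15] states that increasing the correlations of standard Gaussian variables increases the probability that all lie below a given level. Compare $X_i/\|u_i\|$ with $\sqrt{3\rho}\,\xi_0+\sqrt{1-3\rho}\,\xi_i$, where the $\xi_i$ are independent standard Gaussians. The probability is then at most
$$\mathbb P(\sqrt{3\rho}\,\xi_0<-1)+\mathbb P(\xi_1\le t+5)^{R'}\le e^{-2L}+\exp\big(-\tfrac13R'e^{-(t+6)^2/2}\big)\le2e^{-2L}.$$
Thus $\gamma(Z)\le3e^{-2L}$, which proves the claim. For a good sample, $Z$ therefore contains at most $RKL^3$ signed columns.

Now fix a signed column $a$ with $\tau(a)\le t$. The variable $\langle g^*-\bar g,a\rangle$ has mean zero and is at most $t$. Whenever it is at least $-1$, we have $a\in Z$. By (1.2), the probability that the sample is good and $a\in Z$ is at least $1/(t+1)-2e^{-L}\ge1/(3\sqrt L)$. Summing over these columns shows that there are at most $3\sqrt L\,RKL^3$ of them, which gives (2.2). ∎

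### 2.2. Monotonicity of certificates

Suppose Assumption 2.3 holds. Fix $w$, and choose a certificate $v_S$ for each regular pattern $S$ recovered by $w$. All families of patterns in this subsection consist of such patterns. Writing $w(\pm a_i)=w_i$, we have
$$\langle v_S,a\rangle\le w(a)\ \text{ for every signed column }a,\quad\text{with equality exactly when }a\in S. \tag{2.3}$$
In particular, distinct patterns have distinct certificates.

Fix a function $c\ge1$ on the signed columns. For any function $h$ on them, define
$$h[S]=\frac1K\sum_{a\in S}c(a)h(a),\qquad b_S=\frac1K\sum_{a\in S}c(a)a.$$
We assume in this subsection that $\|b_S\|\le\beta\le4L$ for all patterns under consideration. The function $c$ will be chosen in §2.3.

Let $U$ be a subspace, and let $\Pi$ be the projector onto $U^\perp$. A family is *aligned along $U$* if the projections of its vectors $b_S$ onto $U$ have diameter at most $n^{-5}$. A family is *large* if it has more than $L^{5K}$ members.

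**Lemma 2.7.** *In a large family aligned along $U$, put $D=\max\|v_S-v_T\|$ and $d=\max\|\Pi(v_S-v_T)\|$. Then $0<D\le n^3d$, and all members $S,T$ satisfy*
$$0\le\langle v_S-v_T,b_S\rangle\le9Ld.$$

*Proof.* By (2.3), $D>0$, and both $\langle v_S-v_T,b_S\rangle$ and $\langle v_T-v_S,b_T\rangle$ are nonnegative. Their sum is
$$\langle v_S-v_T,b_S-b_T\rangle\le\sigma:=8Ld+n^{-5}D.$$
Since $c\ge1$, it follows that $0\le w(a)-\langle v_T,a\rangle\le K\sigma$ for every member $T$ and every column $a$ used by the family. Choose a difference $g=v_T-v_{T'}$ of norm $D$. All these columns satisfy $|\langle g,a\rangle|\le K\sigma$.

If $\sigma\le D/n$, this slab has Gaussian measure at most $K/n$. It then contains at most $2KL^3$ signed columns, so the family has at most $(2eL^3)^K$ members. This contradicts largeness. Hence $\sigma>D/n$, which gives $D\le16Lnd\le n^3d$ and $\sigma\le9Ld$. ∎

**Lemma 2.8.** *Let $\mathcal F$ be aligned along $U$, with $|\mathcal F|>e^{2L^6}L^{5K}$. There is a subfamily $\mathcal F'$ with $|\mathcal F'|\ge e^{-2L^6}|\mathcal F|$ for which one of the following holds.*

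*(a) Some unit vector $z\perp U$ satisfies $\langle z,b_S\rangle\ge L^{-5}$ for all $S\in\mathcal F'$.*

*(b) Some $g$ with $\|\Pi g\|\ge1/2$ satisfies $\sum_{a\in S}|\langle g,a\rangle|\le5KL^{-3}$ for all $S\in\mathcal F'$.*

*(c) Some $\tau\ge0$ obeying (2.2) satisfies $\tau[S]\le\beta+2$ for all $S\in\mathcal F'$.*

*Proof.* Assume that (a) fails for every subfamily of the stated size. Let $\Delta$ be the least radius of $(\Pi v_S)$ over subfamilies containing at least half of $\mathcal F$. Lemma 2.7 gives $\Delta>0$. Apply Lemma 2.5, with $\varepsilon=L^{-6}$, to a minimizing subfamily. This yields $\mathcal G$ with $|\mathcal G|\ge e^{-L^6}|\mathcal F|$. Fix $S_0\in\mathcal G$.

*Case 1: $(\Pi v_S)_{S\in\mathcal G}$ is stable, with radius $r$.* Let $\bar v$ be the mean of these $v_S$, and take $\tau$ from Lemma 2.6. By (2.3), $r\tau[S]\le\langle v_S-\bar v,b_S\rangle$.

Average over $S\in\mathcal G$. The mean of $\|\Pi(v_S-\bar v)\|$ is at most $r$, since the mean minimizes mean squared distance. Using alignment and Lemma 2.7, we obtain
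$$\begin{aligned}r\,\mathbb E_S\tau[S]&\le\mathbb E_S\langle\Pi(v_S-\bar v),b_S\rangle+\mathbb E_S\langle v_S-\bar v,(\mathrm{Id}-\Pi)(b_S-b_{S_0})\rangle\\&\le r\beta+2rn^{-2}\le r(\beta+1).\end{aligned}$$
By Markov's inequality, (c) holds on a fraction at least $1/(\beta+2)$ of $\mathcal G$.

*Case 2: $(\Pi v_S)_{S\in\mathcal G}$ has radius at most $L^{-6}\Delta$.* Put $v_0=v_{S_0}$ and
$$h(a)=\big(w(a)-\langle v_0,a\rangle\big)/\Delta\ge0.$$
Lemma 2.7 gives $h[T]\le18L^{-5}$ for $T\in\mathcal G$.

By minimality of $\Delta$, at least half of the members $S\in\mathcal F$ have $d_S:=\|\Pi(v_S-v_0)\|\ge\Delta$. For these members put $g_S=(v_S-v_0)/d_S$. Then
$$\|\Pi g_S\|=1,\qquad\langle g_S,a\rangle\le h(a),\qquad\langle g_S,b_S\rangle\ge0,\qquad\|g_S\|\le2n^3. \tag{2.4}$$
The middle two inequalities follow from (2.3). The last follows from Lemma 2.7 applied to $\mathcal G\cup\{S\}$.

Apply Lemma 2.5 to $(\Pi g_S)$ with $\varepsilon=L^{-4}$. We obtain a family $\mathcal O$ with $|\mathcal O|\ge e^{-L^6}|\mathcal F|$. Let $r$ be the radius of $(\Pi g_S)_{S\in\mathcal O}$, and let $\bar g$ be the mean of $g_S$ over $\mathcal O$. Note that $\|\Pi\bar g\|\le1$.

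Since (a) fails in the direction of $\Pi\bar g$,
$$\mathbb E_{S\in\mathcal O}\langle\Pi\bar g,b_S\rangle\le L^{-5}+\beta e^{-L^6}\le2L^{-5}.$$
Since it fails in the opposite direction, $-\langle\Pi\bar g,b_T\rangle\le L^{-5}$ on a subfamily $\mathcal F'$ containing at least half of $\mathcal G$. Both statements are trivial if $\Pi\bar g=0$. For $T\in\mathcal F'$, (2.4) and alignment now give
$$\begin{aligned}-\langle\bar g,b_T\rangle&\le\mathbb E_{S\in\mathcal O}\langle g_S,b_S-b_T\rangle\\&\le\mathbb E_{S\in\mathcal O}\langle\Pi(g_S-\bar g),b_S\rangle+3L^{-5}+2n^{-2}\le r\beta+4L^{-5}.\end{aligned}$$
Thus the nonnegative function $h'(a)=h(a)-\langle\bar g,a\rangle$ satisfies $h'[T]\le r\beta+22L^{-5}$.

If $(\Pi g_S)_{S\in\mathcal O}$ is stable with $r>L^{-4}$, the function $\tau$ of Lemma 2.6 satisfies $r\tau\le h'$ by (2.4). This gives (c).

Otherwise $r\le L^{-4}$, so $\|\Pi\bar g\|\ge1-2r\ge1/2$. Moreover, $|\langle\bar g,a\rangle|\le h(a)+h'(a)$ and $h[T]+h'[T]\le4L^{-3}+40L^{-5}$. Since $c\ge1$, this gives (b). ∎

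Neither (a) nor (b) can occur many times. For (a) we use an energy increment, as in the weak regularity lemma of Frieze and Kannan [9].

**Proposition 2.9.** *Put $H=40(\log n)^{18}$. Every family $\mathcal F$ with $|\mathcal F|>e^HL^{5K}$ has a subfamily of size at least $e^{-H}|\mathcal F|$ satisfying (c).*

*Proof.* Start with $U=\{0\}$ and apply Lemma 2.8 repeatedly, stopping when (c) occurs. After (a), add $z$ to an orthonormal basis of $U$. After (b), add $z=\Pi g/\|\Pi g\|$, so that the new $U$ contains $g$.

In either case, partition $[-4L,4L]$ into intervals of length at most $n^{-6}$, and retain the patterns for which $\langle z,b_S\rangle$ lies in the most popular interval. This loses a factor at most $n^8$. It restores alignment, because $\dim U\le m\le n$.

During the first $17L^{12}$ steps, the logarithm of the total loss is at most $17L^{12}(2L^6+8\log n)\le H$. Hence Lemma 2.8 remains applicable and the families remain large. We show that the procedure stops within this time.

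The directions produced by (a) are orthonormal. Bessel's inequality, applied to any surviving $b_S$, shows that (a) occurs at most $\beta^2L^{10}\le16L^{12}$ times.

Suppose (b) occurs $J=\lceil L\rceil$ times, with vectors $g_1,\dots,g_J$. Each has distance at least $1/2$ from the span of its predecessors. Successive conditioning shows that
$$Z=\{a:|\langle g_j,a\rangle|\le1/5,\ j=1,\dots,J\}$$
has measure at most $(4/(5\sqrt{2\pi}))^J\le e^{-L}$. It therefore contains at most $3KL^4$ signed columns.

By (b), each surviving pattern has at most $25JKL^{-3}\le K/L$ elements outside $Z$. Apply (1.1) with $q=1$ on $Z$ and $q=K/n$ elsewhere. The number of surviving patterns is at most $e^K(e(3L^4+2))^K\le L^{5K}$, a contradiction. Thus (b) occurs fewer than $J$ times, and the procedure ends with (c). ∎

### 2.3. Patterns recovered by one weight vector

By (1.1), $c(a)^2/2$ can be viewed as the cost of describing the column $a$. We use Proposition 2.9 repeatedly to bring the total cost of a pattern down to about $m/2$.

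*Proof of Theorem 2.2(i).* By (1.3), a fixed pattern is irregular with probability at most $e^{-2K}$. Markov's inequality gives the first assertion with probability at least $1-e^{-K}$, for all $m$ and $L$.

Suppose Assumption 2.3 holds. Fix any $w$, let $\mathcal F_0$ be the regular patterns it recovers, and put $J=\lceil L\rceil$. If $|\mathcal F_0|\le e^{JH}L^{5K}$, we are done. Otherwise set
$$Q_*=(\sqrt m+12\sqrt K)^2,\qquad Q_0=4KL,\qquad Q_{j+1}=\sqrt{Q_jQ_*}.$$
Then $K\le Q_*\le Q_j\le4KL$. For $0\le j\le J$, we construct families $\mathcal F_j$ with $|\mathcal F_j|\ge e^{-jH}|\mathcal F_0|$, and functions $1\le c_j\le2\sqrt L$, such that
$$\sum_ae^{-c_j(a)^2/2}\le(1+jL^7)K,\qquad\sum_{a\in S}c_j(a)^2\le Q_j\quad(S\in\mathcal F_j). \tag{2.5}$$

Take $c_0=2\sqrt L$. Given $c_j$, use $c=c_j$ in §2.2. Regularity gives
$$\|b_S\|\le\beta:=\sqrt{Q_j}\,(\sqrt m+3\sqrt K)/K\le4L\qquad(S\in\mathcal F_j).$$
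Proposition 2.9 supplies $\mathcal F_{j+1}\subset\mathcal F_j$ and $\tau$. Define $c_{j+1}=\min\{c_j,\lceil\tau\rceil+6\}$.

By (2.2), the first sum in (2.5) increases by at most
$$\sum_{t=6}^{\lfloor2\sqrt L\rfloor}\#\{a:\tau(a)\le t-6\}\,e^{-t^2/2}\le KL^7.$$
For $S\in\mathcal F_{j+1}$,
$$\sum_{a\in S}c_{j+1}(a)^2\le\sum_{a\in S}c_j(a)(\tau(a)+7)\le K(\beta+2)+7\sqrt{KQ_j}\le\sqrt{Q_jQ_*}.$$
This completes the induction.

Finally, $Q_J\le Q_*(4L)^{2^{-J}}\le Q_*+K$. Applying (1.1) with $q=e^{-c_J^2/2}$ gives
$$|\mathcal F_0|\le e^{JH}|\mathcal F_J|\le e^{JH}e^{(Q_*+K)/2}(2eL^8)^K\le e^{m/2+CE}.\qquad∎$$

### 2.4. Construction of short lists

We return to the general case $n,m\ge16K$. The construction guesses part of the support and gives it very small weight, as in recovery with a partially known support [16]. It uses the least-norm certificate of Fuchs [10].

For a pattern $s$, let $G=A_I^TA_I$. For $J\subset I$, let $s^J\in\mathbb R^I$ agree with $s$ on $J$ and vanish elsewhere. Define
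$$v^J=A_IG^{-1}s^J,\qquad B_J=\{j\notin I:|\langle v^J,a_j\rangle|\ge1\}.$$
For $0\le k\le K$, call $s$ *$k$-easy* if $|B_J|\le K$ for some $J$ of size $k$.

**Lemma 2.10.** *Some list of at most $\exp((K-k)L+CE)$ weight vectors strongly recovers every $k$-easy pattern.*

*Proof.* Choose the weights independently from $\{\zeta,1,1/\zeta\}$, with respective probabilities $K/n$, $1/2$ and $1/2-K/n$. Fix a $k$-easy pattern and its set $J$. Consider the event that the indices of weight $\zeta$ are exactly $I\setminus J$, those in $J$ have weight $1$, and those in $B_J$ have weight $1/\zeta$. Its probability is at least
$$(K/n)^{K-k}\,2^{-K}4^{-K}(1-K/n)^n\ge e^{-(K-k)L-5K}.$$
On this event, $v^J+\zeta v^{I\setminus J}$ satisfies (2.1) if $\zeta$ is sufficiently small. One value of $\zeta$ works for all patterns, since there are finitely many.

After $\lceil e^{(K-k)L+5K}(KL+2K+1)\rceil$ independent draws, the expected number of $k$-easy patterns left uncovered is less than one. ∎

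If $J$ depends only on $A_I$ and $s$, then $v^J$ is independent of the other columns. A union bound over $K$-subsets gives
$$\mathbb P(|B_J|>K\mid A_I)\le\exp\Big(K\Big(L+1-\frac1{2\|v^J\|^2}\Big)\Big), \tag{2.6}$$
where the right side is zero if $v^J=0$.

*Proof of Theorem 2.2(ii).* By (i), a list recovering half of the patterns recovers at least $e^{KL}/8$ regular patterns. Dividing by $e^{m/2+CE}$ proves the lower bound.

For the upper bound take
$$k=\min\Big\{K,\Big\lfloor\frac{(\sqrt m-3\sqrt K)^2}{2(L+3)}\Big\rfloor\Big\}.$$
Since $\|v^J\|^2\le k/\sigma_{\min}(A_I)^2$, (1.3) and (2.6) show that a fixed pattern is $k$-easy with probability at least $1-2e^{-2K}$. Hence half of the patterns are $k$-easy with probability at least $1-4e^{-2K}$. Now apply Lemma 2.10, noting that $(K-k)L\le(KL-m/2)_++CE$. ∎

*Proof of Theorem 2.2(iii).* The lower bound follows from $N\ge N_{1/2}$. For the upper bound put
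$$\theta=\sqrt{K/m}+K^{-1/2}+m/(KL),\qquad\text{so that}\qquad m\theta\le C\big(E+m^2/(KL)\big).$$
Each pattern is strongly recovered by weights equal to one on its support and sufficiently large elsewhere. This proves the bound unless $\theta$ is below a small absolute constant, which we now assume.

Fix a pattern. We first show that, except with probability $2e^{-m}$,
$$\|G^{-1}\|\le C/m,\qquad\operatorname{tr}G^{-1}\le(1+C\theta)K/m. \tag{2.7}$$
By (1.3), $\|A_I\|\le4\sqrt m$ except with probability $e^{-2m}$. For a fixed unit vector $z$, the chi-square bound gives $\mathbb P(\|A_Iz\|\le2c_0\sqrt m)\le(2\sqrt e\,c_0)^m$. The unit sphere has a $c_0/4$-net of size at most $(12/c_0)^K$. For a small absolute $c_0$, it follows that $\sigma_{\min}(A_I)\ge c_0\sqrt m$ except with probability $2e^{-2m}$.

Next, $\big(\sum_j(\sigma_j(A_I)-\sqrt m)^2\big)^{1/2}$ is a 1-Lipschitz function of $A_I$ in the Frobenius norm. Its mean is at most $(\mathbb E\|G-m\,\mathrm{Id}\|_F^2/m)^{1/2}\le K+1$. By Gaussian concentration, it is at most $K+1+\sqrt{2m}$ except with probability $e^{-m}$. When $\sigma_j\ge c_0\sqrt m$, we have $|\sigma_j^{-2}-m^{-1}|\le C|\sigma_j-\sqrt m|\,m^{-3/2}$. Summing and using the Cauchy–Schwarz inequality proves (2.7).

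Let $k\le m/(2L)$, so that $k/K\le\theta$. Averaging over all $J\subset I$ of size $k$ and using (2.7), we obtain
$$\mathbb E_J\|v^J\|^2\le\frac kK\operatorname{tr}G^{-1}+\frac{k^2}{K^2}\,s_I^TG^{-1}s_I\le(1+C_1\theta)\frac km$$
for an absolute constant $C_1$. Take $k=\lfloor(1-(C_1+2)\theta)m/(2L)\rfloor$. A minimizing $J$ then satisfies
$$\frac1{2\|v^J\|^2}\ge(1+2\theta)L\ge L+1+\frac mK.$$

By (2.6), the pattern fails to be $k$-easy with probability at most $3e^{-m}$. Thus, with probability at least $1-3e^{-m/2}$, at most $e^{KL+2K-m/2}$ patterns are not $k$-easy. Give each of these its own weight vector, and cover the rest by Lemma 2.10. Since $kL\ge m/2-Cm\theta-L$, the bound follows. ∎

The first two statements in §1.1 follow directly from Theorem 2.2. When $m$ is a fixed multiple of $KL$, part (ii) determines the exponent, while the two bounds in (iii) do not coincide.

## 3. Connection with $\ell_p$ regularization

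The theorem of Chartrand and Staneva [4] provides an absolute constant $C_0\ge16$ with the following property. If $C_0K(1+pL)\le m<n$, then, with probability at least $1-\binom nK^{-1}$, every $K$-sparse $\bar x$ is the unique minimizer of $\|x\|_p^p$ subject to $Ax=A\bar x$.

Say that a list *replaces* (P) if, for every $\bar x$ with $K$ nonzeros, it has a member $w$ with the following property. For $y=A\bar x$ and all sufficiently small $\lambda$, problem (W) has a unique solution, whose sign agrees with that of every global minimizer of (P).

**Theorem 3.1.** *Fix $p\in(0,1)$. Suppose that $n/K\to\infty$, $K\ge(\log n)^{19}$ and $m=\lceil C_0K(1+pL)\rceil$. With probability tending to one, the least size $M$ of a list that replaces (P) satisfies*
$$1-\frac{C_0p}2-o(1)\ \le\ \frac{\log M}{K\log(n/K)}\ \le\ 1-\frac{C_0p}2+Cp^2+o(1).$$

*Proof.* We first check that every global minimizer $x$ of (P) has the sign of $\bar x$ when $\lambda$ is small. Put $r=Ax-y$. Comparing objective values gives
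$$\tfrac12\|r\|^2+\lambda\|x\|_p^p\le\lambda\|\bar x\|_p^p.$$
By the uniqueness in [4], $x\to\bar x$ as $\lambda\to0$.

Let $I$ be the support of $\bar x$, and put $z=x_{I^c}$. Since $A_I$ is injective, there is a constant $\kappa$, independent of $\lambda$, such that near $\bar x$,
$$\|\bar x\|_p^p-\|x_I\|_p^p\le\kappa(\|r\|+\|z\|).$$
For small $z$ we have $\kappa\|z\|\le\|z\|_p^p$, so $\|r\|\le2\kappa\lambda$. At each nonzero entry, stationarity gives $\lambda p|x_i|^{p-1}=|\langle a_i,r\rangle|\le2\kappa\lambda\|a_i\|$. The nonzero entries are therefore bounded away from zero, and $z=0$ for small $\lambda$.

By Lemma 2.1, a list that replaces (P) recovers every pattern, and a list that strongly recovers every pattern replaces (P). Apply Theorem 2.2(iii), where now $E=o(KL)$ and $m/(KL)\to C_0p$. ∎

### 3.1. Maximum a posteriori estimation

As in [17], the solutions of (W) are the posterior modes for Gaussian noise of variance $\lambda$ and independent Laplace priors with scales $1/w_i$. By Lemma 2.1 and Theorem 2.2(i), one such prior produces at most $e^{m/2+CE}$ regular patterns as signs of unique modes, as the data and the noise variance range over all possible values.

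This also constrains priors that are selected from the data, for example by reweighting.

**Theorem 3.2.** *Fix a matrix satisfying Theorem 2.2(i). Let $s$ be a uniformly random pattern. Let $w$ be any random weight vector, jointly distributed with $s$, that recovers $s$ almost surely. Then their mutual information, in nats, satisfies*
$$\mathrm I(s;w)\ge KL-m/2-CE.$$

*Proof.* We may assume that the right side is positive. Consider the event that $s$ is regular and $w$ recovers $s$. Its probability is at least $1-e^{-K}$ under the joint law. Under the product of the marginal laws, it is at most $e^{m/2+CE-KL}$. The data processing inequality, applied to the indicator of this event, gives
$$\mathrm I(s;w)\ge(1-e^{-K})(KL-m/2-CE)-\log2.$$
Since $e^{-K}KL\le L\le E$, the claim follows after increasing $C$. ∎

The entropy of $s$ is at most $KL+2K$. In the setting of Theorem 3.1, any choice of Laplace scales that reproduces the sign of the $\ell_p$ solution in a unique mode must therefore already contain a fraction at least $1-C_0p/2-o(1)$ of the information in that sign.
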